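# Semidefinite programming on population clustering: the diagonal shift and a sharp rank-one threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ individuals with $p\ge n$ features, drawn from two sub-gaussian populations whose centers are at squared distance $p\gamma$. Zhou's max-cut relaxation for this problem is posed over $\{Z\succeq0,\ \mathrm{diag}(Z)\preceq I_n\}$, yet its solutions have unit diagonal. We ask how far the diagonal of the cost matrix can be lowered before the solution changes, and what it changes into.

Set this diagonal to $-\theta$. For equal cluster sizes and identity covariance there is a sharp threshold at $\theta=4/\gamma$, whatever the sample size. Below it the solution does not move at all, and it has rank at least two in the partial recovery regime. Above it the solution has rank one, and a clipped power iteration converges to it geometrically at cost $O(np)$ per step. A large constant signal-to-noise ratio suffices, and crossing the threshold leaves the misclassification rate asymptotically unchanged.

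We treat unequal sizes and covariances as well, and find the error of the relaxation with its leading constant. We also find the exact variance discrepancy that it tolerates. This disproves a conjecture of Zhou on balanced partitions.

## 1 Introduction

A basic task in population genetics is to sort individuals by ancestry using many markers, each of which carries little information. We observe a matrix $X\in\mathbb R^{n\times p}$ with independent rows
$$X_i=\mu^{(g)}+\xi_i,\qquad i\in\mathcal C_g,\quad g=1,2,$$
where $\xi_i$ is centered with covariance $\Sigma_g$. Let $n_g=|\mathcal C_g|=w_gn$. The membership vector $u$ equals $1$ on $\mathcal C_1$ and $-1$ on $\mathcal C_2$, and $Z^*=uu^T$. Put
$$\nu=\mu^{(1)}-\mu^{(2)},\qquad \Delta^2=|\nu|^2=p\gamma,\qquad \delta=\mathrm{tr}\,\Sigma_1-\mathrm{tr}\,\Sigma_2 .$$
Thus $\gamma$ is the average quality of a feature. We number the populations so that $\delta\ge0$.

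**Estimators and convex relaxation.** Let $E_n=\mathbf 1\mathbf 1^T$, $P_1=E_n/n$ and $Y=(I_n-P_1)X$. Let $\lambda$ be the average off-diagonal entry of $YY^T$. Zhou [19, 20] uses the cost matrix $A=YY^T-\lambda(E_n-I_n)$ and two feasible sets,
$$\mathcal M_G^+=\{Z\succeq0:\mathrm{diag}(Z)\preceq I_n\},\qquad \mathcal M_{\rm opt}=\{Z\succeq0:\mathrm{diag}(Z)=I_n\}.$$
The program SDP1 maximizes $\langle A,Z\rangle$ over $\mathcal M_{\rm opt}$. The maximizers over $\mathcal M_G^+$ are the same. The analysis in [20] then subtracts the expected average diagonal entry to form an oracle matrix $B=A-(\mathbb E\,\mathrm{tr}A/n)I_n$. On $\mathcal M_{\rm opt}$ this has no effect.

On $\mathcal M_G^+$ a large enough shift must have an effect. Let $A^\circ$ be $A$ with its diagonal set to zero, and consider
$$(\mathrm{SDP}_\theta)\qquad \text{maximize }\ \langle A^\circ-\theta I_n,Z\rangle\quad\text{subject to}\quad Z\in\mathcal M_G^+ .$$
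*At which shift does the constraint $\mathrm{diag}(Z)\preceq I_n$ become slack, and what does the solution look like from then on?*

The two feasible sets have different rank-one points. Those of $\mathcal M_{\rm opt}$ are cuts. Those of $\mathcal M_G^+$ are the matrices $xx^T$ with $x\in[-1,1]^n$, which can leave an ambiguous individual undecided. A rank-one solution of $\mathrm{SDP}_\theta$ is a certified global maximizer of the nonconcave function $x^T(A^\circ-\theta I_n)x$ on the cube.

### 1.1 Our approach and contributions

Suppose first that $\Sigma_1=\Sigma_2=\Sigma$. The critical shift is
$$\theta_c=\frac{\mathrm{tr}(\Sigma^2)}{2\Delta^2}\Big(\frac1{w_1^2}+\frac1{w_2^2}\Big).\tag{1}$$
It equals $4/\gamma$ when $\Sigma=I_p$ and $w_1=w_2$. We prove the following.

(a) Below $\theta_c$, the program $\mathrm{SDP}_\theta$ has exactly the solutions of SDP1. Above $\theta_c$, its solution has rank one and is the limit of a simple iteration (Theorem 2.1, Corollary 2.3).

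(b) On both sides, the solution is given by clipped individual scores, up to a remainder that is negligible compared with $\|\hat Z-Z^*\|_1$. This determines the error up to a factor $1+o(1)$ (Theorem 2.2, Corollary 2.4).

(c) For unequal covariances, SDP1 approaches $Z^*$ when $(4w_1-1)\delta<2w_1w_2n\Delta^2$ with a margin. It fails to do so when the inequality is reversed with a margin (Theorem 2.5).

The proof works with the optimal dual variables. Outside a small set $J$ of individuals, they are close to their population values. We eliminate those individuals from the dual matrix by a Schur complement. This subtracts from the $J$ block a matrix that is nearly $\theta_cI$ in operator norm, uniformly over $J$. So every dual variable is at least about $\theta_c$, and a smaller shift is not felt. A larger shift makes the Schur complement positive definite, which leaves room for only one null vector.

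### 1.2 Prior results

The main theorem of [20] bounds the error of SDP1 by
$$\|\hat Z-Z^*\|_1/n^2\le\exp(-c\,s^2w_{\min}^4),\qquad s^2\asymp\Delta^2\wedge np\gamma^2 .$$
It requires $s$ to be large. It also requires an assumption, called (A2) there, that $\delta$ is at most a small multiple of $n\Delta^2$. That paper conjectures that the bias due to $\delta$ is of lower order when $n_1=n_2$, so that (A2) could be substantially relaxed in that case. The later paper [21] removes (A2) for equal sizes by changing the program: it adds the constraint $\langle E_n,Z\rangle=0$.

### 1.3 Related work

The set $\mathcal M_G^+$ was used for community detection by Guédon and Vershynin [9]. Exponential error bounds for clustering relaxations appear in [5, 8], and the bias from unequal variances is treated in [12]. Sharp exponents are known for the max-cut relaxation in synchronization and block models [6, 7], for symmetric Gaussian mixtures [11], and most recently for the $k$-means relaxation [3]. These results leave a factor $1+o(1)$ in the exponent. Dual certificates such as those of [4] identify the solution exactly, but they need $s^2\gtrsim\log n$.

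Bandeira, Khoo and Singer [2] asked when relaxations are tight without recovering the truth. Such tightness is known for phase synchronization [1, 18], where a projected power method also converges to the solution [18]. Our iteration is modeled on that one.

The closest results on rank are those of Sagnol [14], for packing programs with a rank-one cost, and of Zurek and Chen [22]. The latter show that a trace-penalized auxiliary program for a single cluster has a rank-one solution, with a penalty that dominates the operator norm of the noise. We use that mechanism for large $\theta$. The threshold (1) is smaller than the noise norm by a factor of order at least $s$.

The quantity $\theta_c$ plays the role of the reaction term in the cavity method. A corresponding term appears in the non-rigorous predictions of Javanmard, Montanari and Ricci-Tersenghi [10] for synchronization over $\mathcal M_{\rm opt}$. Stationarity equations were used to bound the error of an SDP in [7].

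**Organization.** Section 2 states the results. Section 3 derives them from five lemmas, which are proved in Section 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The map $\mathrm{clip}$ projects each coordinate onto $[-1,1]$, and $\Phi$ is the standard normal distribution function. A subscript $(i)$ denotes the population of individual $i$.

Constants $c,C,s_0$ depend only on the constant $K$ below. An event holds *with overwhelming probability* (w.o.p.) if, for each $L$, it fails with probability at most $n^{-L}$ once $n\ge n_0(K,L)$.

## 2 Theory

Define
$$h=n\Delta^2+\delta,\qquad \sigma^2=n^2\Delta^2+np,\qquad s=h/\sigma .$$
When $\delta=O(n\Delta^2)$, $s^2$ is the signal-to-noise ratio of [20] up to constants. The population margins are
$$h_1=w_2\big[2w_1w_2n\Delta^2-(4w_1-1)\delta\big],\qquad h_2=w_1\big[2w_1w_2n\Delta^2+(4w_2-1)\delta\big].$$
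Fix an arbitrarily large constant $K$.

**(M1)** For $i\in\mathcal C_g$ we have $\xi_i=H_g\xi_i'$, where $H_g\in\mathbb R^{p\times p}$ and $K^{-1}I_p\preceq\Sigma_g=H_gH_g^T\preceq KI_p$. The coordinates of the $\xi_i'$ are independent and centered, with variance one and $\psi_2$-norm at most $K$. Moreover $w_1,w_2\ge1/K$, $p\ge n$, and $s_0\le s\le K\sqrt{\log n}$.

**(M2)** $h_1\ge h/K$.

When $\delta=0$, (M2) follows from (M1) after enlarging $K$. The critical shift of population $g$ is
$$\chi_g=\frac{n_1\,\mathrm{tr}(\Sigma_g\Sigma_1)}{h_1}+\frac{n_2\,\mathrm{tr}(\Sigma_g\Sigma_2)}{h_2}.$$
If $\Sigma_1=\Sigma_2$, then $\chi_1=\chi_2=\theta_c$.

**Theorem 2.1 (The critical shift).** *Assume (M1) and (M2). W.o.p. the following hold simultaneously for all $\theta$ and all solutions $\hat Z$ of $\mathrm{SDP}_\theta$.*

*(a) If $\theta\le(1-Cs^{-1/2})\chi_g$, then $\hat Z_{ii}=1$ for every $i\in\mathcal C_g$. If this holds for both $g$, then $\mathrm{SDP}_\theta$ and SDP1 have the same solutions.*

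*(b) If $\theta\ge(1+Cs^{-1/2})\max_g\chi_g$, then $\hat Z=\hat x\hat x^T$ for some $\hat x\in[-1,1]^n$. The solution is unique and nonzero when $\theta<\lambda_{\max}(A^\circ)$.*

*(c) Let $\theta$ be as in (b), with $\theta\le ch$. Let $x^0$ be the sign vector of a leading eigenvector of $A^\circ$, and set*
$$x^{\ell+1}=\mathrm{clip}(A^\circ x^\ell/\theta).$$
*Then $\min_\pm|x^\ell\pm\hat x|\le2\sqrt n\,s^{13-\ell}$ for all $\ell$.*

Each step in (c) needs one multiplication by $Y^T$ and one by $Y$, so it costs $O(np)$.

Next we describe the entries. Let $F=A^\circ u$. Thus $F_i$ is the score that individual $i$ would receive if all other labels were known. Put
$$t_i=\mathrm{clip}\Big(\frac{F_i}{\theta\vee\chi_{(i)}}\Big),\qquad N_\theta=\#\{i:u_iF_i<2(\theta\vee\chi_{(i)})\}.$$
For a solution of any rank, let $\hat x$ be a leading eigenvector of $\hat Z$ with $|\hat x|^2=\lambda_{\max}(\hat Z)$.

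**Theorem 2.2 (The entries).** *Assume (M1) and (M2). W.o.p., for all $0\le\theta\le ch$ and all solutions of $\mathrm{SDP}_\theta$, with a suitable sign for $\hat x$,*
$$\|\hat Z-tt^T\|_1\le Cs^{-1/4}\,nN_\theta,\qquad \|\hat x-t\|_1\le Cs^{-1/4}N_\theta .$$

The case $\theta=0$ is SDP1. To evaluate these bounds, we need the scores to have Gaussian tails.

**(M3)** Either the noise is Gaussian, or $\max_g\|H_g^T\nu\|_\infty\le n^{-1/K}\Delta$.

The second alternative covers binary markers when the separation is spread over many of them. Define
$$\sigma_g^2=4nw_1w_2\big[nw_1w_2\,\nu^T\Sigma_g\nu+w_2\mathrm{tr}(\Sigma_g\Sigma_1)+w_1\mathrm{tr}(\Sigma_g\Sigma_2)\big],$$
$$r_g=h_g/\sigma_g,\qquad \varepsilon_g=\Phi(-r_g),\qquad \varepsilon=w_1\varepsilon_1+w_2\varepsilon_2 .$$
We have $\sigma_g\asymp\sigma$ and $r_g\asymp s$. In the two corollaries below, $s\to\infty$ arbitrarily slowly as $n\to\infty$.

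**Corollary 2.3 (Sharpness).** *Assume (M1)–(M3), $s\to\infty$ and $\limsup\min_gr_g^2/\log n<2$. With probability tending to one, no cut matrix solves $\mathrm{SDP}_\theta$ for any $\theta$. Hence, if $\Sigma_1=\Sigma_2$ and $\kappa>0$ is fixed, then with probability tending to one:*

- *for every $\theta\le(1-\kappa)\theta_c$, all solutions have unit diagonal and rank at least two;*
- *for every $\theta\ge(1+\kappa)\theta_c$, all solutions have rank at most one and a diagonal entry below one.*

**Corollary 2.4 (The error).** *Assume (M1)–(M3), $s\to\infty$ and $0\le\theta\le K\sigma^2/h$. Put $\beta_g=(\theta\vee\chi_g)h_g/\sigma_g^2$. For any measurable choice of solution,*
$$\frac{\mathbb E\|\hat Z-Z^*\|_1}{n^2}=(4+o(1))\sum_{g}w_g\,\frac{\sinh\beta_g}{\beta_g}\,\Phi(-r_g).$$
*For each fixed $x\in(-1,1)$,*
$$\mathbb E\,\#\{i\in\mathcal C_g:u_i\hat x_i\le x\}=n_g\varepsilon_ge^{\beta_gx}+o(n\varepsilon).$$
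*In particular, $\mathrm{sign}(\hat x)$ has expected error rate $(1+o(1))\varepsilon$ throughout this range of $\theta$.*

Since $\chi_g=O(\sigma^2/h)$ and $K$ may be enlarged, this range covers both sides of the threshold. For $\Sigma_g=I_p$ and $w_1=w_2$ we get $r_g^2=\Delta^4/(4\Delta^2+16p/n)$, and $r_g^2/2$ is the minimax exponent of [11].

**The bias.** Assumption (M2) is necessary up to its margin.

**Theorem 2.5 (The variance threshold).** *Assume (M1) and $h_1\le-h/K$. W.o.p., every solution of SDP1 satisfies*
$$\frac{\|\hat Z-Z^*\|_1}{n^2}=\rho(2-\rho)+O(s^{-1/2}),\qquad \rho=\frac{(4w_1-1)\delta-2w_1w_2n\Delta^2}{2\delta-w_2n\Delta^2}\in[c,2-c].$$

For balanced partitions the tolerance is therefore $\delta=n\Delta^2/2$. So (A2) can be relaxed only by a constant factor, and the conjecture of [20] fails. For example, take $n_1=n_2$, $\Sigma_1=2I_p$, $\Sigma_2=I_p$ and $\Delta^2=p/n\asymp\log n$. The signal-to-noise ratio diverges, but the error tends to $5/9$.

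The cluster proportion that matters is $1/4$. If $w_1$ stays below $1/4$ by a margin, then (M2) holds for every $\delta$, even when $\Delta=0$.

**Remark 2.6.** If $\delta=0$, Theorem 2.1 also holds with the oracle matrix $B$ in place of $A^\circ$. This is shown at the end of Step 1 in Section 4.2.

## 3 Proof of the main results

Let $\tilde u=(I_n-P_1)u$. It equals $2w_2$ on $\mathcal C_1$ and $-2w_1$ on $\mathcal C_2$. Define
$$\bar A=\frac{\Delta^2}4\tilde u\tilde u^T-\frac{\delta}{2n}(\tilde u\mathbf 1^T+\mathbf 1\tilde u^T),\qquad W=A^\circ-\bar A,\qquad \bar D=\mathrm{diag}(h_{(i)}).$$
Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\mathbf 1,u\}$.

**Normalization.** Unless stated otherwise, we conjugate $A^\circ,\bar A,W$ and $Z$ by $\mathrm{diag}(u)$, and we divide $A^\circ,\bar A,W,h_g,\chi_g$ and $\theta$ by $h$. We keep the same names, and $P_1$ still denotes $E_n/n$. The projection $\Pi$ is unchanged. Now $Z^*=E_n$, and $m=A^\circ\mathbf 1$ is the vector of margins $u_iF_i/h$. Set
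$$\eta=s^{-1/2},\qquad\omega=s^{-6},\qquad k=\lceil ns^{-13}\rceil,\qquad\chi=\max_g\chi_g .$$
The lemmas below assume (M1) and (M2).

**Lemma 3.1 (The population matrix).** *There is $c_1>0$ such that*
$$c_1\le h_g\le C,\qquad \bar D-\bar A\succeq c_1(I_n-P_1),\qquad cs^{-4}\le\chi_g\le Cs^{-2},\qquad\chi_1\asymp\chi_2 .$$
*Also $\bar A=\Pi\bar A\Pi$, its entries are $O(1/n)$, and $\bar A\mathbf 1=\bar D\mathbf 1$. It has exactly one positive eigenvalue. This eigenvalue is at least $c_1$, and all entries of its unit eigenvector are at least $c/\sqrt n$.*

**Lemma 3.2 (The noise).** *W.o.p. the following hold. Part (i) does not need (M2).*

*(i) $\|W\|_2\le C/s$.*

*(ii) The set $S=\{i:|m_i-h_{(i)}|>\eta\}$ has at most $ns^{-50}$ elements.*

*(iii) For every $J$ with $|J|\le3k$ and every unit vector $x$ supported on $J$,*
$$|(Wx)_J|\le\omega,\qquad|\Pi Wx|\le\omega,\qquad\Big|x^TW\bar D^{-1}Wx-\sum_i\chi_{(i)}x_i^2\Big|\le\omega .$$

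We work on this event. On it,
$$\|A^\circ_{JJ}\|_2\le C\omega\le Cs^{-2}\chi\qquad\text{whenever }|J|\le3k.\tag2$$

Let $\hat Z=VV^T$ solve $\mathrm{SDP}_\theta$, where $V$ has rows $v_i$. The program is strictly feasible, so there is $D=\mathrm{diag}(d_i)$ with
$$d_i\ge\theta,\qquad D-A^\circ\succeq0,\qquad(D-A^\circ)V=0,\qquad(d_i-\theta)(1-|v_i|^2)=0.\tag3$$
Choose a unit vector $e$ such that $\sum_iv_i$ is a nonnegative multiple of $e$. Write
$$v_i=(1-a_i)e+z_i,\qquad z_i\perp e,\qquad\alpha=\sum_ia_i .$$
Then $0\le a_i\le2$, $\alpha\le n$, $\sum_iz_i=0$ and $|z_i|^2\le2a_i$.

**Lemma 3.3 (Most dual variables are typical).** *Let $0\le\theta\le c_1/4$. Then $\alpha\le ns^{-25}$. There is a set $J\supseteq S$ with $|J|\le k$ such that every $j\notin J$ satisfies*
$$|d_j-h_{(j)}|\le2\eta,\qquad|v_j|=1,\qquad a_j\le|z_j|^2 .$$

**Lemma 3.4 (The Schur complement).** *Let $|J|\le k$ and $T=J^c$. Let $D$ be any diagonal matrix with $|d_j-h_{(j)}|\le2\eta$ on $T$, and put $G=D-A^\circ+P_1$. Then $G_{TT}\succeq cI$, $\|G_{TJ}\|_2\le C/s$, and*
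$$\big\|G_{JJ}-G_{JT}G_{TT}^{-1}G_{TJ}-\mathrm{diag}(d_i-\chi_{(i)})_{i\in J}\big\|_2\le C\eta\chi .$$

**Lemma 3.5 (Tails of the scores).** *Assume also (M3) and $s\to\infty$. In the original units, uniformly over sets $I$ of one or two individuals and over bounded $x_i$,*
$$\mathbb P\Big(u_iF_i\le x_i\frac{\sigma_{(i)}^2}{h_{(i)}}\ \text{ for all }i\in I\Big)=(1+O(n^{-c}))\prod_{i\in I}\Phi\Big(-r_{(i)}+\frac{x_i}{r_{(i)}}\Big).$$
*Each factor equals $(1+o(1))\varepsilon_{(i)}e^{x_i}$.*

### 3.1 Proof of Theorem 2.1

For $0\le\theta\le c_1/4$, take $J$ from Lemma 3.3 and apply Lemma 3.4 to the matrix $D$ in (3).

*Part (a).* By (3), $G\succeq0$, so its Schur complement is positive semidefinite. Its diagonal entries give
$$d_i\ge(1-C\eta)\chi_{(i)}\tag4$$
for $i\in J$. Off $J$ we have $d_i\ge c_1-2\eta$, so (4) holds for every $i$. If $\theta$ is below the right side of (4), then $d_i>\theta$, and (3) gives $|v_i|=1$.

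In particular every solution at $\theta=0$ has trace $n$. Adding the optimality inequalities for two shifts shows that the smaller shift has the larger or equal trace. This covers $\theta<0$. Finally, the objectives of $\mathrm{SDP}_\theta$ and SDP1 differ by a constant on $\mathcal M_{\rm opt}$, which gives the last claim.

*Part (b).* If $(1+C\eta)\chi\le\theta\le c_1/4$ with $C$ large, then $d_i\ge\theta$ makes the Schur complement positive definite. Hence $G\succ0$. Since $D-A^\circ=G-P_1$, its kernel has dimension at most one.

If $\theta>c_1/4$, use Lemmas 3.1 and 3.2(i). The second largest eigenvalue of $A^\circ$ is at most $\|W\|_2<\theta$. So $D-A^\circ\succeq\theta I_n-A^\circ$ again has a kernel of dimension at most one.

In both cases (3) gives $\mathrm{rank}\,\hat Z\le1$. The average of two solutions is a solution, so any two are proportional. If $\theta<\lambda_{\max}(A^\circ)$, the optimal value is positive, so they are equal and nonzero.

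*Part (c).* Choose the sign $\hat x=\mathbf 1-a$. By (3), $\hat x=\mathrm{clip}(A^\circ\hat x/\theta)$. By Lemma 3.3, $\hat x_j=1$ off $J$.

Let $q_\ell$ count the coordinates of $x^\ell$ that differ from $1$. By Lemma 3.1 and the Davis–Kahan theorem, $q_0\le Cn/s^2\le n/s$ after a global sign change.

Suppose $q_\ell\le n/s$, and put $y=\mathbf 1-x^\ell$. Then
$$A^\circ x^\ell=m-\bar Ay-Wy,\qquad \|\bar Ay\|_\infty\le C/s .$$
So $x_i^{\ell+1}=1$ unless $i\in S$ or $|(Wy)_i|>c_1/4$. Since $|Wy|^2\le Cq_\ell/s^2$, we obtain $q_{\ell+1}\le|S|+q_\ell/s$. By induction, $q_\ell\le2|S|+ns^{-\ell-1}$, which is at most $k$ for $\ell\ge13$.

For such $\ell$, the vectors $x^\ell-\hat x$ and $x^{\ell+1}-\hat x$ are supported on a common set of size at most $3k$. Clipping is 1-Lipschitz in each coordinate, so (2) gives
$$|x^{\ell+1}-\hat x|\le\frac{Cs^{-2}\chi}{\theta}\,|x^\ell-\hat x|\le s^{-1}|x^\ell-\hat x| .$$
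Since $|x^\ell-\hat x|\le2\sqrt n$ always, the bound follows. ∎

### 3.2 Proof of Theorem 2.2

Keep $J,T,G$ as above. Write $\varphi_i=\theta\vee\chi_{(i)}$, so that $t_i=\mathrm{clip}(m_i/\varphi_i)$. Every individual counted by $N_\theta$ lies in $S$, and $t_j=1$ on $T$.

*The component orthogonal to $e$.* Let $z$ be the matrix with rows $z_i$. By (3) and $\sum_iz_i=0$, we have $Gz=0$. Thus $z_T=-G_{TT}^{-1}G_{TJ}z_J$, and the Schur complement annihilates $z_J$. Lemmas 3.3 and 3.4 give
$$\sum_{j\in T}a_j\le\|z_T\|_F^2\le Cs^{-2}\alpha,\qquad\sum_{i\in J}(d_i-\chi_{(i)})^2|z_i|^2\le C\eta^2\chi^2\alpha.\tag5$$

*The component along $e$.* By (3),
$$d_i(1-a_i)=\tilde m_i,\qquad\text{where }\tilde m=m-A^\circ a .$$
Split $a=a'+a''$, where $a'$ keeps the $k$ largest entries. Then $|a'|^2\le2\alpha$ and $|a''|^2\le\alpha^2/k\le\omega^2\alpha$. Apply (2) to $a'$, and $\|A^\circ\|_2\le C$ to $a''$. This yields
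$$|(\tilde m-m)_J|\le Cs^{-2}\chi\sqrt\alpha .\tag6$$
Therefore the set $\mathcal B=\{i\in J:|\tilde m_i-m_i|>\chi_{(i)}/4\}$ satisfies
$$|\mathcal B|\le Cs^{-4}\alpha.\tag7$$

*Comparison with the clipped scores.* Let $\tilde t_i=\mathrm{clip}(\tilde m_i/\varphi_i)$ for $i\in J$. By (3) and (4), $d_i\ge(1-\sqrt\eta)\varphi_i$. There are two cases.

1. Suppose $d_i\le(1+\sqrt\eta)\varphi_i$. Then $|1-a_i-\tilde t_i|\le\sqrt\eta$. Also $|\tilde m_i|\le d_i$, so $i\in\mathcal B$ or $m_i<2\varphi_i$. At most $N_\theta+|\mathcal B|$ indices fall in this case.
2. Suppose $d_i>(1+\sqrt\eta)\varphi_i$. Then $|v_i|=1$, and $\tilde t_i$ lies between $1-a_i$ and its sign. Hence $|1-a_i-\tilde t_i|\le1-|1-a_i|\le|z_i|^2$. By (5), these terms sum to at most $C\eta\alpha$.

Next, $\tilde t_i=t_i=1$ whenever $i\in J\setminus\mathcal B$ and $m_i\ge2\varphi_i$. So (6) and Cauchy–Schwarz give
$$\sum_{i\in J}|\tilde t_i-t_i|\le Cs^{-2}\sqrt{N_\theta\,\alpha}+2|\mathcal B| .$$
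Adding these bounds and the first part of (5), we get $\|\mathbf 1-a-t\|_1\le C\sqrt\eta\,(N_\theta+\alpha)$. We also have $\alpha\le2N_\theta+\|\mathbf 1-a-t\|_1$. For $s\ge s_0$ it follows that
$$\alpha\le CN_\theta,\qquad\|\mathbf 1-a-t\|_1\le Cs^{-1/4}N_\theta.\tag8$$

*The matrix.* We have $\hat Z=(\mathbf 1-a)(\mathbf 1-a)^T+zz^T$. By (5),
$$\|zz^T\|_1\le\Big(\sum_i|z_i|\Big)^2\le2k\|z_J\|_F^2+2n\|z_T\|_F^2\le Cns^{-2}\alpha .$$
Together with (8), this proves the first bound.

*The eigenvector.* We have $\hat x=Vf$, where $f=f_0e+f_\perp$ is a unit leading eigenvector of $Q=V^TV/n$ with $f_0\ge0$. Put $\bar a=\alpha/n$. Then $e^TQe\ge1-2\bar a$, and the block of $Q$ on $e^\perp$ has norm at most $2\bar a$. The off-diagonal block is $-n^{-1}\sum_ia_iz_i$, of norm at most $\bar a$. The eigenvalue equation gives $|f_\perp|\le2\bar a$. Hence
$$\|\hat x-(\mathbf 1-a)\|_1\le n|f_\perp|^2+|f_\perp|\sum_i|z_i|\le C\alpha\sqrt{\bar a}\le\alpha/s .$$
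With (8), this proves the second bound. ∎

### 3.3 Proof of Corollaries 2.3 and 2.4

We have $\varepsilon\ge n^{-C}$, so the failure of an overwhelming event contributes negligibly to the expectations below. For $0\le\theta\le K\sigma^2/h$ in the original units, Lemma 3.1 gives $cs^{-2}\le\beta_g\le C$. Lemma 3.5 then gives $\mathbb EN_\theta=O(n\varepsilon)$.

*Corollary 2.3.* A cut matrix that solves some $\mathrm{SDP}_\theta$ also solves SDP1. By Theorem 2.1(a), it then solves $\mathrm{SDP}_0$. For such a solution, (4) gives $|\tilde m_i|=d_i\ge(1-C\eta)\chi_{(i)}$ for all $i$.

Choose $g$ with the smaller $r_g$, and let $U$ count the $i\in\mathcal C_g$ with $|m_i|\le\chi_g/2$. All these individuals would lie in $\mathcal B$. By (7) and (8), a cut solution therefore forces
$$U\le Cs^{-4}N_0 .$$

Now take differences in Lemma 3.5. Its relative error is negligible, because $\beta_g\ge c/\log n$. We obtain
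$$\mathbb EU\ge cs^{-2}n\varepsilon\to\infty,\qquad \mathbb E\,U(U-1)=(1+o(1))(\mathbb EU)^2 .$$
By Chebyshev's inequality, $U\ge\mathbb EU/2$ with probability tending to one. By Markov's inequality, $s^{-4}N_0=o(\mathbb EU)$ in probability. So with probability tending to one there is no cut solution. The two listed statements follow from Theorem 2.1, since a rank-one solution with unit diagonal is a cut matrix.

*Corollary 2.4.* Let $\alpha^*=\sum_i(1-t_i)$. Then $\|tt^T-E_n\|_1=2n\alpha^*-(\alpha^*)^2$, and $\alpha^*\le2|S|=o(n)$ w.o.p. By Lemma 3.5,
$$\mathbb E\alpha^*=\sum_i\int_{-1}^1\mathbb P(m_i\le x\varphi_i)\,dx=(1+o(1))\sum_gn_g\varepsilon_g\,\frac{2\sinh\beta_g}{\beta_g}.$$
Theorem 2.2 now gives the first formula.

For the second, fix a small $\kappa>0$. The numbers of $i\in\mathcal C_g$ with $\hat x_i\le x$ and with $t_i\le x$ differ by at most
$$\|\hat x-t\|_1/\kappa+\#\{i:|t_i-x|\le\kappa\}.$$
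The expectation of this is at most $(C\kappa+o(1))n\varepsilon$. Apply Lemma 3.5 to the count for $t$, and let $\kappa\to0$. ∎

### 3.4 Proof of Theorem 2.5

Here we conjugate by $\mathrm{diag}(u)$ but keep the original units. The entries of $\bar A$ on $\mathcal C_g\times\mathcal C_{g'}$ are $b_{gg'}/n$, where
$$b_{11}=w_2(w_2n\Delta^2-2\delta),\qquad b_{22}=w_1(w_1n\Delta^2+2\delta),\qquad b_{12}=w_1w_2n\Delta^2+(w_2-w_1)\delta.\tag9$$
We have $w_1b_{11}+w_2b_{12}=h_1$ and $w_1b_{11}-w_2b_{12}=-w_2\delta$. Hence $b_{11}\le-ch$, and $\kappa=-w_2b_{12}/(w_1b_{11})$ lies in $[-1,1]$. Also $b_{22}\ge ch$.

For $Z=VV^T\in\mathcal M_{\rm opt}$, let $\bar v_g$ be the mean of the rows of $V$ over $\mathcal C_g$. Completing the square gives
$$\langle\bar A,Z\rangle/n=w_1^2b_{11}|\bar v_1-\kappa\bar v_2|^2+(w_2^2b_{22}-\kappa^2w_1^2b_{11})|\bar v_2|^2 .$$
This is largest when $|\bar v_2|=1$ and $\bar v_1=\kappa\bar v_2$. These values are attainable, since any vector in the unit ball is the mean of $n_1\ge2$ unit vectors in a larger space.

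A solution of SDP1 comes within $2\|W\|_2\le Ch/s$ of this maximum. So $|\bar v_2|=1-O(1/s)$ and $|\bar v_1-\kappa\bar v_2|=O(s^{-1/2})$. Therefore
$$\|\hat Z-Z^*\|_1/n^2=1-|w_1\bar v_1+w_2\bar v_2|^2=1-(w_1\kappa+w_2)^2+O(s^{-1/2}).$$
Finally, $1-(w_1\kappa+w_2)=w_1(1-\kappa)=h_1/b_{11}=\rho$, and this lies in $[c,2w_1]$. ∎

## 4 Proof of the key lemmas

### 4.1 Proof of Lemma 3.1

In the original units, (9) gives
$$h_g=w_1b_{g1}+w_2b_{g2},\qquad \frac{h_2}{w_1}=\frac{h_1}{w_2}+2\delta,\qquad b_{12}=\frac14\Big(\frac{h_1}{w_2}+\frac{h_2}{w_1}\Big).$$
So $h_1,h_2$ and $b_{12}$ are all of order $h$.

After conjugation, $\bar D-\bar A$ annihilates $\mathbf 1$. It has eigenvalue $h_g$ on the zero-sum vectors supported on $\mathcal C_g$, and eigenvalue $b_{12}$ on the remaining direction. This gives the spectral gap.

Before conjugation, the quadratic form of $\bar A$ vanishes on $\tilde u^\perp$. So $\bar A$ has at most one positive eigenvalue. Its Rayleigh quotient at $u$ is $w_1h_1+w_2h_2$. After conjugation, $\bar A$ acts on the range of $\Pi$ as the $2\times2$ matrix $(\sqrt{w_gw_{g'}}\,b_{gg'})$. The entries of this matrix are $O(h)$, and its off-diagonal entry is at least $ch$. So both coordinates of its leading eigenvector are at least $c$.

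Lastly, $\chi_g/h\asymp np/h^2=1/(s^2x)$, where $x=\sigma^2/(np)\ge1$. Since $n\Delta^2\le s\sigma$ and $p\ge n$, we have $x=1+n\Delta^2/p\le1+s\sqrt x$. Hence $x\le(s+1)^2$. ∎

### 4.2 Proof of Lemma 3.2

We use the original coordinates and units, and write $P=I_n-P_1$.

We need the Hanson–Wright inequality [13]. A quadratic form with matrix $Q$, in independent centered variables of $\psi_2$-norm at most $K$, deviates from its mean by at most $C(\|Q\|_F\sqrt\tau+\|Q\|_2\tau)$ with probability at least $1-2e^{-\tau}$. We also use Bernstein's inequality and $1/4$-nets as in [17].

*Step 1: decomposition.* Let $\Psi_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$, and $\Psi_{ii}=0$. Put $\zeta_i=\langle\xi_i,\nu\rangle$ and $f_i=|\xi_i|^2-\mathrm{tr}\,\Sigma_{(i)}$. Then
$$YY^T=\frac{\Delta^2}4\tilde u\tilde u^T+W_0+P\,\mathrm{diag}(|\xi_i|^2)\,P,\qquad W_0=\frac{\tilde u(P\zeta)^T+(P\zeta)\tilde u^T}2+P\Psi P.\tag{10}$$
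Since $Y^T\mathbf 1=0$, we have $-\lambda=\mathrm{tr}(YY^T)/(n(n-1))$. Substituting, for $i\ne j$,
$$A_{ij}=\bar A_{ij}+(W_0)_{ij}-\frac{(Pf)_i+(Pf)_j}n+\frac{nw_1w_2\Delta^2+\tilde u^T\zeta-\mathbf 1^T\Psi\mathbf 1/n}{n(n-1)}.\tag{11}$$

Fix unit vectors $x,y$. Then $x^T\Psi y$ is a centered quadratic form whose matrix has Frobenius norm $O(\sqrt p)$ and operator norm $O(1)$. The variable $x^T\zeta$ has $\psi_2$-norm $O(\Delta)$. Hence, for $1\le\tau\le Cn$, with probability at least $1-Ce^{-\tau}$,
$$|x^T\Psi y|+|x^TW_0y|\le C\sigma\sqrt{\tau/n}.\tag{12}$$

Take $\tau=\log^2n$. W.o.p., all $f_i$ and all $(W_0)_{ii}$ are $O(\sigma n^{-1/2}\log n)$, and so are $\tilde u^T\zeta$ and $\mathbf 1^T\Psi\mathbf 1/n$. The quantities $\Delta^2$ and $\bar A_{ii}$ are $O(s\sigma/n)$. By (11), w.o.p.,
$$\max_i\sum_j|(W-W_0)_{ij}|\le\sigma n^{-1/3},\qquad\text{and hence}\qquad\|W-W_0\|_2\le\sigma n^{-1/3}.\tag{13}$$

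If $\delta=0$, (10) and the same bounds show that the diagonal entries of $B$ are $O(\sigma n^{-1/2}\log n)$. So (13) holds with $B$ in place of $A^\circ$. The proof of Theorem 2.1 does not use the zero diagonal anywhere else, which justifies Remark 2.6.

*Step 2: parts (i) and (ii).* Apply (12) with $\tau=Cn$ over a net of the sphere. With (13), this gives $\|\Psi\|_2+\|W_0\|_2+\|W\|_2\le C\sigma$, which proves (i).

Let $k'=\lceil ns^{-50}\rceil$. Apply (12) with $y=u/\sqrt n$ and $\tau=Ck'\log(en/k')$, over all normalized sign vectors $x$ with $k'$ nonzero entries. With (13), every set $I$ of size $k'$ satisfies
$$\sum_{i\in I}|(Wu)_i|\le C\sigma k'\sqrt{\log s}.$$
If $I\subseteq S$, the left side would exceed $k'\eta h=\sigma k'\sqrt s$. This is impossible for $s\ge s_0$, which proves (ii). The probability is overwhelming because $k'\ge n^{1-o(1)}$.

*Step 3: part (iii).* Take $\tau=Ck\log(en/k)$, and put $\omega_0=\sqrt{\tau/n}$. Then $n^{-1/3}\le\omega_0\le\omega$. Apply (12) over nets of the $3k$-sparse unit vectors and of the unit vectors in the range of $\Pi$. Uniformly over $J$ and $x$,
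$$|(W_0x)_J|+|\Pi W_0x|+|(\Psi x)_J|+|\Pi\Psi x|\le C\sigma\omega_0 .$$
With (13), this gives the first two bounds.

By (10), $(I_n-\Pi)(W_0-\Psi)(I_n-\Pi)=0$. Also $|\Pi x|\le C\sqrt{k/n}$. It follows that $|Wx-\Psi x|\le C\sigma\omega_0$. Writing $q=\sum_{i\in J}x_i\xi_i$, we obtain
$$x^TW\bar D^{-1}Wx=\sum_{j\notin J}\frac{\langle\xi_j,q\rangle^2}{h_{(j)}}+O(\omega_0\sigma^2/h).\tag{14}$$

Fix $J$ and $x$. The variable $q^T\Sigma_gq$ is a quadratic form whose matrix has rank at most $p$ and bounded norm. With probability at least $1-Ce^{-\tau}$,
$$\Big|q^T\Sigma_gq-\sum_ix_i^2\,\mathrm{tr}(\Sigma_{(i)}\Sigma_g)\Big|\le Cp\,\omega_0,\qquad g=1,2.$$
In particular $|q|^2\le Cp$. Given such a $q$, the summands in (14) are independent with $\psi_1$-norm $O(p/h)$. By Bernstein's inequality, their sum is within $C\omega_0np/h$ of its conditional mean, with probability at least $1-2e^{-\tau}$. The omitted indices $j\in J$ change the mean by $O(kp/h)$.

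So the sum in (14) equals $\sum_i\chi_{(i)}x_i^2+O(\omega_0np/h)$. For fixed $J$, the difference is a quadratic form in $x$. A net and a union bound over $J$ therefore make the estimate uniform. Dividing by $h$ gives the third bound. Conjugation by $\mathrm{diag}(u)$ preserves all three. ∎

### 4.3 Proof of Lemma 3.3

Let $y$ have rows $y_i=v_i-e$. Then $|y_i|^2\le2a_i$ and $\sum_iy_i=-\alpha e$. Comparing $\hat Z$ with the feasible point $E_n$ gives
$$\langle A^\circ,E_n-\hat Z\rangle\le\theta\sum_i(1-|v_i|^2)\le2\theta\alpha .$$
The left side equals $2\sum_im_ia_i-\langle y,A^\circ y\rangle$. We rewrite this as
$$\langle y,(\bar D-\bar A)y\rangle+\sum_ih_{(i)}(2a_i-|y_i|^2)+2\sum_i(W\mathbf 1)_ia_i-\langle y,Wy\rangle .$$
By Lemma 3.1, the first two terms sum to at least $c_1(2\alpha-\alpha^2/n)\ge c_1\alpha$. The last two sum to at least $-4\eta\alpha-4\sum_{i\in S}|(W\mathbf 1)_i|$. Since $\theta\le c_1/4$,
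$$\alpha\le C\sum_{i\in S}|(W\mathbf 1)_i|\le C\sqrt{n|S|}\,\|W\|_2\le ns^{-25}.$$

Let $J=S\cup\{i:|(A^\circ y)_i|>\eta\}$. Then $|J|\le|S|+C\alpha/\eta^2\le k$.

For $j\notin J$, (3) shows that $d_jv_j=m_je+(A^\circ y)_j$ is within $2\eta$ of $h_{(j)}e$. So $d_j>\theta$, and therefore $|v_j|=1$. It follows that $|d_j-h_{(j)}|\le2\eta$ and $a_j<1$. Finally, $a_j\le a_j(2-a_j)=|z_j|^2$. ∎

### 4.4 Proof of Lemma 3.4

Put $M=\bar D-\bar A+P_1$. By Lemma 3.1, $M\succeq cI$. Since $\|G_{TT}-M_{TT}\|_2\le3\eta$, we have $G_{TT}\succeq cI$ and
$$(1-C\eta)M_{TT}^{-1}\preceq G_{TT}^{-1}\preceq(1+C\eta)M_{TT}^{-1}.\tag{15}$$

Let $x$ be a unit vector supported on $J$. Let $y=-G_{TJ}x$, extended by zero to $\mathbb R^n$. We have $|(\bar A-P_1)x|\le C|\Pi x|\le C\omega$. So Lemma 3.2(iii) gives $|y-Wx|\le C\omega$. In particular $|y|\le C/s$ and $|\Pi y|\le C\omega$.

The vector $q=\bar D^{-1}y$ is supported on $T$. Since $\bar D$ commutes with $\Pi$, we have $|(\bar A-P_1)q|\le C\omega$. Hence $|M_{TT}q-y|\le C\omega$, and
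$$y^TM_{TT}^{-1}y=y^T\bar D^{-1}y+O(\omega)=\sum_i\chi_{(i)}x_i^2+O(\omega).$$
By (2), $x^TG_{JJ}x=\sum_id_ix_i^2+O(\omega)$. Combine these two estimates with (15) and $\omega\le Cs^{-2}\chi$. ∎

### 4.5 Proof of Lemma 3.5

We use the original coordinates and units. Let
$$\psi=2nw_1w_2\nu+\sum_{j\notin I}\tilde u_j\xi_j .$$
This vector is independent of $(\xi_i)_{i\in I}$. By (10),
$$(W_0u)_i=\tfrac12\tilde u_i\,\tilde u^T\zeta+2nw_1w_2(\zeta_i-\mathbf 1^T\zeta/n)+(\Psi\tilde u)_i-\mathbf 1^T\Psi\tilde u/n .$$
W.o.p., the quantities $\tilde u^T\zeta$, $\mathbf 1^T\zeta$, $\mathbf 1^T\Psi\tilde u/n$ and all entries of $\Psi$ are $O(\sigma n^{-1/3})$. With (13), this gives
$$u_iF_i=h_{(i)}+u_i\langle\xi_i,\psi\rangle+O(\sigma n^{-1/3}),\qquad i\in I.$$

The mean of $\psi^T\Sigma_g\psi$ is $\sigma_g^2+O(p)$. W.o.p., its linear part is $O(n^{3/2}\Delta\log n)$, and its quadratic part deviates from its mean by $O(n\sqrt p\log n)$. Hence $\psi^T\Sigma_g\psi=\sigma_g^2(1+O(n^{-1/3}))$.

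Given $\psi$, the variables $u_i\langle\xi_i,\psi\rangle/(\psi^T\Sigma_{(i)}\psi)^{1/2}$ for $i\in I$ are independent and standardized. Outside the negligible failure event, the event in the lemma lies between the two events that they are at most $-r_{(i)}+x_i/r_{(i)}\pm n^{-1/4}$. Since $r_g=O(\sqrt{\log n})$, this proves the formula for Gaussian noise.

Under the second alternative in (M3), w.o.p.,
$$\|H_g^T\psi\|_\infty\le n^{1-1/K}\Delta+C\sqrt{n(\log p+\log^2n)}\le\sigma n^{-c}.$$
So each standardized variable is a sum of independent sub-gaussian variables with weights $O(n^{-c})$. For $j\ge3$, its $j$th cumulant is at most $j!\,\vartheta^{j-2}$ in absolute value, where $\vartheta=Cn^{-c}$.

By [15, Lemma 2.3], such a standardized variable has lower tail $\Phi(-x)\exp(O((1+x^3)\vartheta))$ at $-x$, for $0\le x\le c/\vartheta$; see also [16]. This gives the same formula. The last claim of the lemma follows from Mills' ratio. ∎

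## 5 Conclusion

For a common covariance, the inequality in $\mathrm{diag}(Z)\preceq I_n$ makes no difference until the shift reaches $\theta_c$. At that point the solution drops to rank one, far below the exact recovery threshold and with no first-order change in the misclassification rate. The same analysis gives the leading constant in the error of SDP1 and its exact tolerance to unequal variances.

Our proofs need $p\ge n$, comparable cluster sizes, well-conditioned covariances and $s\ge s_0$. They locate the threshold only within a relative window $O(s^{-1/2})$. We have not determined how the rank behaves inside that window, or where the threshold lies when $s$ is small.
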